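# How Far Overrelaxed Slice Sampling Can Be Improved by Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overrelaxed slice sampling moves one variable at a time to the opposite side of its slice. When the variables are visited in a fixed cycle, this avoids a random walk for some patterns of correlation but not for others. I show that for Gaussian distributions the dependence on the pattern can be removed by changing the schedule of updates, at a price that depends only on the dimension, $n$. Let $s$ be the average ratio of a variable's marginal standard deviation to its conditional standard deviation. For every Gaussian, there is a fixed list of $O(n^{3/2}s\log^{9/2}n)$ overrelaxed and ordinary slice updates, with exact endpoints, after which no function of the state has correlation above $1/2$ with any function of the starting state. Gibbs sampling needs at least $ns^2/4$ updates in any order chosen in advance. Apart from the logarithms, the bound is optimal in the worst case. For all $n\ge2$ and $s\ge8$, there is a Gaussian on which every single-variable method whose order is chosen in advance needs $n^{3/2}s/20$ updates, even if it uses momentum variables. The same lists decorrelate linear functions under unimodal elliptical distributions with finite variance. The list depends on the covariance matrix, and I prove that it exists without giving an efficient way to find it.

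## 1 Introduction

When variables are strongly dependent, a sampler that changes one at a time must take small steps. If the distribution is $s$ steps wide, a random walk needs about $s^2$ steps to cross it, while steady motion needs about $s$. Neal (2000, Section 6) proposed overrelaxed slice sampling as a way of obtaining steady motion. Each variable in turn is reflected through the mid-point of its slice, and ordinary slice updates are mixed in occasionally. Nothing but the current state is carried from one update to the next.

Neal cautions that the benefit depends on how the variables are correlated. This is so even for Gaussian distributions (Barone and Frigessi 1990; Neal 1998). One may therefore ask whether the fault lies with the updates, or only with the practice of applying them in a cycle. The order cannot simply be chosen by looking at the current state, since that generally destroys invariance of the distribution. One list of updates must serve for all starting points at once.

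In this paper, I find the worst-case length of the best such list, up to logarithmic factors. The distributions considered have densities
$$f(x)=\varphi(x^TAx),\qquad x\in\mathbb R^n, \tag{1}$$
with $\varphi$ non-increasing, and with finite covariance matrix, which we can take to be $A^{-1}$. They include the Gaussians, the multivariate $t$ distributions with finite variance, and the uniform distributions on ellipsoids. Shifting and rescaling the variables does not affect the updates, so I assume that $A_{ii}=1$. Let
$$\sigma_i=\sqrt{(A^{-1})_{ii}}\ \ge 1,\qquad s=\frac1n\sum_{i=1}^n\sigma_i .$$
For a Gaussian, $\sigma_i$ is the marginal standard deviation of $x_i$ divided by its conditional standard deviation.

Slice endpoints are assumed to be found exactly. An *overrelaxed* update reflects a variable within its slice, and an *ordinary* update draws it uniformly from its slice. A *schedule* is a fixed finite list of such updates. I will say that a method *decorrelates* if, when started in equilibrium, every linear function of the final state has correlation at most $1/2$ with every linear function of the initial state.

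**Theorem 1.** *There is an absolute constant $K$ such that for every $A$, some schedule of length at most*
$$K\,n^{3/2}\,s\,(1+\log n)^{9/2}$$
*decorrelates every distribution of the form (1). For the Gaussian, the bound of $1/2$ on correlations holds for all square-integrable functions.*

For the Gaussian, $j$ repetitions of this schedule therefore reduce all correlations to at most $2^{-j}$.

The lower bounds apply to a wider class. A *single-variable method* uses a sequence of indices $i_1,\ldots,i_L$ that is fixed, or drawn at random in advance. Step $t$ changes no coordinate of $x$ other than $x_{i_t}$. The only other requirement is that, in equilibrium and given the indices, $x$ has the desired distribution after every step. The updates may be nonlinear, and may retain auxiliary variables such as momenta.

**Theorem 2.** *Suppose a single-variable method decorrelates a distribution of the form (1).*

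*(a) Its expected length satisfies $E[L]\ge ns/4$.*

*(b) If it uses only Gibbs updates and ordinary slice updates, $E[L]\ge ns^2/4$.*

*(c) For every $n\ge2$ and $s\ge8$, there is a Gaussian with these values of $n$ and $s$ for which necessarily $E[L]\ge n^{3/2}s/20$.*

In any fixed dimension, scheduling thus reduces the cost from at least order $s^2$ to order $s$, whatever the correlations. Part (c) shows that the power of $n$ in Theorem 1 cannot be lowered.

Section 2 reviews related methods. Section 3 turns Theorem 1 into a problem about products of reflections, which is solved in Section 4. Theorem 2 is proved in Section 5. I conclude in Section 6 with a consequence for linear equations, and with what remains unsettled.

## 2 Methods for accelerating single-variable updates

Adler's (1981) overrelaxation method replaces a standardized Gaussian residual, $r$, by
$$r'=\alpha r+(1-\alpha^2)^{1/2}\eta, \tag{2}$$
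where $\eta$ is standard Gaussian and $-1\le\alpha\le1$. It is the stochastic form of successive overrelaxation (SOR), with relaxation factor $\omega=1-\alpha$.

Young (1954) showed that SOR can reduce the number of sweeps to about its square root when the matrix is consistently ordered, a condition that restricts its pattern of zeros. Without such structure there may be no gain. Barone and Frigessi (1990) found negatively correlated Gaussians for which underrelaxation is better, and Neal (1998) called for further study of when overrelaxation helps.

Oswald and Zhou (2017) study the ordering of SOR for general positive semi-definite matrices. They consider both random orders and a well-chosen fixed order, whose existence they deduce from the paving theorem. Their bounds on the number of sweeps remain proportional to the condition number, as for a random walk.

Square-root rates for general matrices have been obtained by storing more than the current state. Fox and Parker (2017) apply Chebyshev acceleration to Gaussian Gibbs samplers. In optimization, Lee and Sidford (2013) accelerate coordinate descent using an auxiliary vector. A recent preprint (*Accelerated Gibbs*, 2027) pursues ballistic coordinate-wise sampling by way of persistent momentum. I know of no published square-root bound for arbitrary Gaussians that uses only overrelaxed and ordinary updates, in an order independent of the state.

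Two ideas used below are borrowed. The view of Gaussian Gibbs updates as projections is standard (eg, Amit 1991). The argument of Section 4.3 adapts the Chebyshev expansion used by Carne (1985) to sharpen a bound of Varopoulos (1985). A well-known consequence of their bound is that a random walk on a group cannot travel far if its entropy is small. Here, this is used to replace a long random sequence of reflections by a short one.

## 3 The idea of scheduled overrelaxation

Let $z=A^{1/2}x$, which has covariance $I$, and define
$$u_i=A^{1/2}e_i,\qquad d_i=A^{-1/2}e_i .$$
Then $|u_i|=1$, $|d_i|=\sigma_i$, $u_i\cdot d_j=\delta_{ij}$, and $\sum_i u_id_i^T=I$. Changing $x_i$ moves $z$ along $u_i$. For a set $J$ of variables, let $V_J$ be the span of $\{u_i: i\in J\}$, and let $\Pi_J$ be the orthogonal projection onto $V_J$. I write $\|\cdot\|$ for the operator norm.

In terms of the residual $r=u_i\cdot z$, every slice for $x_i$ is an interval centred at zero. Define
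$$G_i(\alpha)=I-(1-\alpha)u_iu_i^T .$$
An overrelaxed update applies the reflection $R_i=G_i(-1)$ to $z$. After an ordinary update, the conditional mean of the state is $G_i(0)z$.

To see why the schedule matters, take $n=3$, with all off-diagonal entries of $A$ equal to $1-\lambda$, for small $\lambda$. Then $s^2\approx2/(3\lambda)$. The cycle $R_3R_2R_1$ has determinant $-1$ and trace $1-12\lambda^2+8\lambda^3$. It therefore reverses one axis, and turns the perpendicular plane through an angle of only about $\sqrt{12}\,\lambda$. Order $s^2$ cycles are needed to move appreciably in this plane. If the third variable is left alone, however, $R_2R_1$ is a rotation through about $\sqrt{8\lambda}$, which is of order $1/s$. The problem is to find such combinations in general, and to make them act on many directions at once.

We first need a measure of progress. Associate with a schedule the random matrix
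$$W=G_{i_L}(\alpha_L)\cdots G_{i_1}(\alpha_1),$$
where $\alpha_t=-1$ for an overrelaxed update, and the $\alpha_t$ for ordinary updates are independent and uniform on $(-1,1)$. The correlation bounds of Theorem 1 will hold provided
$$E[\operatorname{tr}WW^T]\le1/4. \tag{3}$$

To see this, note that (3) implies $\|E[W]\|\le E\|W\|\le1/2$. For any distribution of the form (1), $E[z_L\mid z_0]=E[W]\,z_0$, so the schedule decorrelates.

For a Gaussian, the slice is $(-\varrho,\varrho)$, where $\varrho^2=r^2+2e$ and $e$ is exponential with mean one. We can write $2e=p_1^2+p_2^2$, with $p_1$ and $p_2$ independent standard Gaussians. Let $\theta$ be independent and uniform on the unit sphere in $\mathbb R^3$. By Archimedes' theorem, $\theta\cdot(r,p_1,p_2)$ is uniform on $(-\varrho,\varrho)$, given $r,p_1,p_2$. An ordinary update is therefore the update (2) with $\alpha=\theta_1$, which is uniform on $(-1,1)$.

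Given all the $\alpha_t$, the states $z_0$ and $z_L$ are thus jointly Gaussian, each with distribution $N(0,I)$, and with cross-covariance $W$. For jointly Gaussian vectors, the largest correlation between square-integrable functions equals the largest between linear functions (Kolmogorov and Rozanov 1960), which here is $\|W\|$. The marginal distributions do not depend on the $\alpha_t$, so averaging over them bounds all correlations by $E\|W\|\le1/2$.

## 4 Constructing a schedule

Let a schedule act on positive semi-definite matrices by $C\mapsto E[WCW^T]$. Concatenating schedules composes these maps. To obtain (3), we must start with $C=I$ and reduce the trace from $n$ to $1/4$. Note that $C$ is not random, so choices based on it give a fixed schedule.

Call $\mu_J(C)=\operatorname{tr}(\Pi_JC)$ the *mass* of $C$ in $J$. Updates of variables in $J$ preserve $V_J$ and act as the identity on its orthogonal complement. They therefore lower $\operatorname{tr}C$ and $\mu_J(C)$ by the same amount.

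I will describe a recursive procedure that halves the mass in $J$. It splits $J$ into parts, uses reflections to bring mass into one part, and then calls itself on that part. The following constants are used:
$$H=1+\log n,\qquad b=\lceil400H^2\rceil,\qquad D=56\,H\,b\sqrt{\log(60b)} .$$
For a set $J$ of $m$ variables, let
$$S_J=\sum_{i\in J}\sigma_i\ \ge m,\qquad \ell_J=4S_J\sqrt{m\log(60b)} .$$
The budget for halving the mass in $J$ will be $\tau(J)=1$ if $m=1$, and $\tau(J)=D\sqrt m\,S_J$ otherwise.

### 4.1 The halving procedure

The procedure relies on the following fact, which is proved in Sections 4.2 and 4.3.

**Lemma.** *Let $J$ be partitioned into at most $b$ parts, $J_1,J_2,\ldots$ For every positive semi-definite $C$, there is a product, $w$, of at most $\ell_J$ reflections $R_i$ with $i\in J$, such that*
$$\sum_a\mu_{J_a}(wCw^T)\ \ge\ \frac{\mu_J(C)}{4H}. \tag{4}$$

Without $w$, the left side could be arbitrarily small, since the spaces $V_{J_a}$ may nearly coincide.

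> **Procedure Halve$(J,C)$**
>
> If $J=\{i\}$, return one ordinary update of $x_i$.
>
> Otherwise, let $m=|J|$. If $m\le b$, split $J$ into single variables. If $m>b$, split it into $b$ non-empty parts of size at most $\lceil m/b\rceil$.
>
> Set $c_a=\ell_J+\tau(J_a)$ for each part, and $c=\sum_ac_a$.
>
> Repeat while the total amount charged in this call is less than $6Hc$:
>
> 1. Find $w$ as in the Lemma.
> 2. Choose a part with $\mu_{J_a}(wCw^T)\ge\mu_J(C)\,c_a/(4Hc)$.
> 3. Append the overrelaxed updates making up $w$, followed by Halve$(J_a,\,wCw^T)$.
> 4. Replace $C$ by its image under these updates, and charge $c_a$.
>
> Return the schedule so formed.

The choice in step 2 is possible because of (4), since the fractions $c_a/c$ sum to one.

### 4.2 Moving mass with random reflections

I first show that a long random sequence of reflections has the effect wanted in the Lemma. In this subsection and the next, all matrices are restricted to $V_J$, which has dimension $m$.

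Let $P$ be an orthogonal projection of rank $k\ge1$ on $V_J$. For an orthogonal map $g$ of $V_J$, define
$$F(g)=\sum_a\operatorname{tr}(\Pi_{J_a}\,gPg^T),$$
which lies between $0$ and $bk$. Let $q_i=\sigma_i/S_J$. A *random step* is the identity with probability $1/2$, and is $R_i$ with probability $q_i/2$, for $i\in J$. Let $g$ be the product of
$$t=\lceil4S_J^2/k\rceil$$
independent random steps. I claim that
$$E[F(g)]\ge k/2. \tag{5}$$

Let $Y=E[gPg^T]$, which has trace $k$. Decompose
$$Yu_i=(u_i^TYu_i)\,u_i+y_i,\qquad y_i\perp u_i .$$
We will see that the $y_i$ are small, and that this makes the mass of $Y$ nearly additive over sets of variables.

We have $Y=\Phi^t(P)$, where
$$\Phi(X)=\sum_{i\in J}q_i\,\frac{X+R_iXR_i}{2}.$$
With the inner product $\langle X,X'\rangle=\operatorname{tr}(XX')$ on symmetric matrices, $\Phi$ is an average of orthogonal projections. It is therefore self-adjoint, with spectrum in $[0,1]$. Since $Y-R_iYR_i=2(u_iy_i^T+y_iu_i^T)$, we have $\langle Y,\,Y-R_iYR_i\rangle=4|y_i|^2$. Hence
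$$2\sum_{i\in J}q_i|y_i|^2=\langle P,\ \Phi^{2t}(I-\Phi)P\rangle\ \le\ k\max_{0\le\xi\le1}\xi^{2t}(1-\xi)\ \le\ \frac k{2t}.$$
By the Cauchy–Schwarz inequality and the choice of $t$,
$$\sum_{i\in J}\sigma_i|y_i|=S_J\sum_{i\in J}q_i|y_i|\ \le\ S_J\sqrt{\frac{k}{4t}}\ \le\ \frac k4. \tag{6}$$

Now let $J'$ be any subset of $J$. Since $\Pi_{J'}d_i=0$ for $i\notin J'$, the identity $\sum_iu_id_i^T=I$ gives
$$\Pi_{J'}=\sum_{i\in J'}u_i(\Pi_{J'}d_i)^T .$$
So $\operatorname{tr}(\Pi_{J'}Y)=\sum_{i\in J'}(Yu_i)\cdot(\Pi_{J'}d_i)$. For $i\in J'$, we have $u_i\cdot\Pi_{J'}d_i=1$ and $|\Pi_{J'}d_i|\le\sigma_i$. It follows that
$$\Big|\operatorname{tr}(\Pi_{J'}Y)-\sum_{i\in J'}u_i^TYu_i\Big|\ \le\ \sum_{i\in J'}\sigma_i|y_i|. \tag{7}$$
Apply (7) to $J$ itself and to each of its parts. The terms $u_i^TYu_i$ cancel, leaving
$$\Big|\,k-\sum_a\operatorname{tr}(\Pi_{J_a}Y)\Big|\ \le\ 2\sum_{i\in J}\sigma_i|y_i|\ \le\ \frac k2,$$
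by (6). This proves (5).

### 4.3 Shortening the sequence of reflections

The number of steps just used is quadratic in $S_J$, as expected for a random walk. However, $F(g)$ depends only on what $g$ does to $k$ vectors, and there are not many distinguishable possibilities for this. A much shorter product can therefore usually do nearly the same thing.

Let $\epsilon=1/(20b)$. Call a product of at most $\ell_J$ reflections from $J$ *short*. Call $g$ *remote* if $\|(g-w)P\|>2\epsilon$ for every short $w$. I will show that
$$\Pr(g\text{ is remote})\le\epsilon. \tag{8}$$

Let $\nu$ be the Haar probability measure on the orthogonal group of $V_J$, and let
$$U=\{h:\|(h-I)P\|\le\epsilon\}.$$
The maps $hP$ lie in the unit ball of a normed space of dimension $mk$. By comparing volumes, a maximal $\epsilon$-separated set of them has at most $(1+2/\epsilon)^{mk}\le(3/\epsilon)^{mk}$ members. The corresponding left translates of $U$ cover the group, so
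$$\nu(U)\ge(\epsilon/3)^{mk}. \tag{9}$$

Let $B$ be the complement of the union of the sets $wU$ over all short $w$. If $g$ is remote and $h\in U$, then $gh\in B$. Otherwise we would have $gh=wh'$ with $w$ short and $h'\in U$, and hence
$$\|(g-w)P\|\le\|g(I-h)P\|+\|w(h'-I)P\|\le2\epsilon .$$

Let $\Psi$ be the transition operator on $L^2(\nu)$ for multiplying on the left by one random step. It is a self-adjoint contraction, since each step preserves $\nu$ and is its own inverse. By what was just shown,
$$\Pr(g\text{ is remote})\ \nu(U)\ \le\ \langle1_U,\Psi^t1_B\rangle. \tag{10}$$

We now use Carne's expansion. Let $Z$ be a sum of $t$ independent fair signs, and let $Q_j$ be the Chebyshev polynomial defined by $Q_j(\cos\theta)=\cos j\theta$. The identity $\cos^t\theta=E[\cos Z\theta]$ gives
$$\Psi^t=\sum_{j=0}^t\Pr(|Z|=j)\,Q_j(\Psi).$$
For $j\le\ell_J$, no point of $U$ can reach $B$ in $j$ or fewer steps, so $\langle1_U,Q_j(\Psi)1_B\rangle=0$. For all $j$, $\|Q_j(\Psi)\|\le1$, so this inner product is at most $\nu(U)^{1/2}$. Also, $\Pr(|Z|>\ell_J)\le2\exp(-\ell_J^2/2t)$, by Hoeffding's inequality. Combining these facts with (9) and (10) gives
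$$\Pr(g\text{ is remote})\ \le\ 2\exp(-\ell_J^2/2t)\,(3/\epsilon)^{mk/2}.$$
Since $tk\le4S_J^2+k\le5S_J^2$ and $3/\epsilon=60b$, we have $\ell_J^2\ge3tmk\log(3/\epsilon)$. The right side above is therefore at most $2(\epsilon/3)^{mk}\le\epsilon$, which proves (8).

Note that $\ell_J$ does not depend on $k$. A subspace of higher dimension is harder to track, but needs proportionally fewer random steps. This is what allows many directions to be moved for the price of one.

We can now finish the proof of the Lemma. If $\|(g-w)P\|\le2\epsilon$, then
$$gPg^T-wPw^T=(g-w)Pg^T+wP(g-w)^T$$
is a sum of two matrices of rank at most $k$ and norm at most $2\epsilon$. As $\|\sum_a\Pi_{J_a}\|\le b$, this gives $|F(g)-F(w)|\le4\epsilon bk$. Remote values of $g$ contribute at most $\epsilon bk$ to $E[F(g)]$. By (5), some short $w$ therefore has
$$F(w)\ \ge\ k/2-5\epsilon bk\ =\ k/4. \tag{11}$$

Given $C$, let $\gamma_1\ge\cdots\ge\gamma_m$ be the eigenvalues of $\Pi_JC\Pi_J$ on $V_J$. They sum to $\mu_J(C)$, and $\sum_{k\le m}1/k\le H$, so there is a $k$ with $k\gamma_k\ge\mu_J(C)/H$. Let $P$ project onto the first $k$ eigenvectors, so that $\Pi_JC\Pi_J\succeq\gamma_kP$. The $w$ of (11) commutes with $\Pi_J$, and each $V_{J_a}$ lies in $V_J$. Hence
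$$\sum_a\mu_{J_a}(wCw^T)\ \ge\ \gamma_kF(w)\ \ge\ \frac{\mu_J(C)}{4H},$$
which is (4).

### 4.4 Correctness and length of the schedule

I now show by induction on $m=|J|$ that Halve$(J,C)$ returns at most $\tau(J)$ updates, and that they remove at least half of $\mu_J(C)$.

When $J=\{i\}$, an ordinary update multiplies $u_i^TCu_i$ by $E[\alpha^2]=1/3$, as required.

When $m\ge2$, consider one pass through the loop. The reflections leave the mass in $J$ unchanged. By induction, the recursive call lowers the trace, and hence the mass in $J$, by at least $\mu_{J_a}(wCw^T)/2$. By step 2, the mass in $J$ is thus multiplied by at most
$$1-\frac{c_a}{8Hc}\ \le\ \exp\Big(-\frac{c_a}{8Hc}\Big).$$
When the loop ends, the charges total at least $6Hc$, so the mass has been multiplied by at most $e^{-3/4}<1/2$.

No pass uses more updates than it is charged, and no charge exceeds $c$. The length is therefore at most
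$$7Hc\ \le\ 7Hb\,\ell_J+7H\sum_a\tau(J_a).$$
The first term equals $\tau(J)/2$, by the definition of $D$. If $m\le b$, the second term is $7Hm$, which is less than $\tau(J)/2$. If $m>b$, each part has at most $2m/b$ variables, so the second term is at most
$$7HD\sqrt{2m/b}\,\sum_aS_{J_a}\ \le\ \frac{7\sqrt2}{20}\,D\sqrt m\,S_J\ <\ \frac{\tau(J)}2 .$$
This completes the induction.

Finally, start with $C=I$, and apply the procedure to the set of all variables $\lceil\log_24n\rceil\le3H$ times in succession. The trace falls to at most $1/4$, which is (3). The total length is at most $3HD\,n^{3/2}s$. Since $b\le401H^2$ and $\log(60b)\le10.1H$, we have $3HD\le220000\,H^{9/2}$. This proves Theorem 1. I have made no attempt to optimize the constant.

## 5 Limits on single-variable methods

### 5.1 A bound for every distribution

Let $v$ be a unit vector, and let $\delta$ be the root mean square of $v\cdot(z_L-z_0)$, given the sequence of indices. Since $\delta\le2$, the correlation between $v\cdot z_0$ and $v\cdot z_L$ is $1-E[\delta^2]/2\ge1-E[\delta]$. A method that decorrelates must therefore have
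$$E[\delta]\ge1/2. \tag{12}$$

Consider a stretch of updates that involves only variables in $J$, and that takes $z$ to $z'$. Then $z'-z\in V_J$, so $v\cdot(z'-z)=(\Pi_Jv)\cdot(z'-z)$. Given the indices, both $z$ and $z'$ have mean zero and covariance $I$. Hence
$$\text{the root mean square of } v\cdot(z'-z)\text{ is at most }2|\Pi_Jv|. \tag{13}$$

Take $v=d_i/\sigma_i$, and apply (13) to each update separately. An update of $x_i$ contributes at most $2/\sigma_i$ to $\delta$, and other updates contribute nothing. By (12), the expected number of updates of $x_i$ is at least $\sigma_i/4$. Summing over $i$ proves part (a) of Theorem 2.

This bound is sometimes of the right order. If a Gaussian consists of independent pairs of variables, applying Theorem 1 to each pair gives a schedule of length $O(ns)$ that decorrelates.

### 5.2 Methods without overrelaxation

With only Gibbs and ordinary updates, the conditional mean of $z_t$, given $z_0$ and the indices, is $M_tz_0$, where $M_t=G_{i_t}(0)\cdots G_{i_1}(0)$. Let $a_t=|M_{t-1}^Tu_{i_t}|$. Step $t$ lowers $\operatorname{tr}(MM^T)$ by $a_t^2$, so $\sum_ta_t^2\le n$. We also have
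$$(I-M_L)^Td_i=\sum_{t:\ i_t=i}M_{t-1}^Tu_i .$$
The correlation between the initial and final values of $x_i$ is $E[d_i^TM_Ld_i]/\sigma_i^2$. For this to be at most $1/2$, the vector above must have expected length at least $\sigma_i/2$. Summing over $i$,
$$\frac{ns}2\ \le\ E\Big[\sum_ta_t\Big]\ \le\ E\big[\sqrt{nL}\,\big]\ \le\ \sqrt{nE[L]},$$
which proves part (b).

### 5.3 A Gaussian for which the extra factor is needed

Let $A$ have all off-diagonal entries equal to $-\rho$, with $0\le\rho<1/(n-1)$. The unit vector $v=\mathbf 1/\sqrt n$ is an eigenvector, with eigenvalue $\lambda=1-(n-1)\rho$. The other eigenvalues are $1+\rho$. All the $\sigma_i$ equal $s$, with
$$s^2=\frac1{n\lambda}+\frac{n-1}{n(1+\rho)}\ \le\ \frac1{n\lambda}+1. \tag{14}$$
As $\rho$ varies, $s$ takes every value in $[1,\infty)$.

We have $u_i\cdot v=\sqrt{\lambda/n}$ for every $i$. The Gram matrix of $\{u_i:i\in J\}$ is the submatrix $A_{JJ}$. If $J$ has $j\le n/2$ members, then $(j-1)\rho\le1/2$, and so
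$$|\Pi_Jv|^2=\frac\lambda n\,\mathbf 1^TA_{JJ}^{-1}\mathbf 1=\frac\lambda n\cdot\frac{j}{1-(j-1)\rho}\ \le\ \lambda .$$

Divide the updates into consecutive stretches of length $h=\lfloor n/2\rfloor\ge n/3$, with the last possibly shorter. By (13), $\delta\le2\sqrt\lambda\,(L/h+1)$. By (12),
$$E[L]\ \ge\ h\Big(\frac1{4\sqrt\lambda}-1\Big). \tag{15}$$
When $s\ge8$ and $n\ge2$, (14) gives $\lambda^{-1/2}\ge0.99\,s\sqrt n$, and we also have $1\le0.09\,s\sqrt n$. Hence
$$E[L]\ \ge\ \frac n3\,(0.2475-0.09)\,s\sqrt n\ \ge\ \frac{n^{3/2}s}{20}.$$
This proves part (c).

## 6 Discussion

The table below summarizes the number of updates needed to decorrelate a Gaussian, when the order is chosen in advance. Constant factors are omitted, and the last column assumes $n\ge2$ and $s\ge8$.

| Updates allowed | Needed for every Gaussian | Sufficient for every Gaussian | Needed for some Gaussian |
|---|---|---|---|
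| Gibbs or ordinary slice | $ns^2$ | not studied here | not studied here |
| Overrelaxed and ordinary slice | $ns$ | $n^{3/2}s\,(1+\log n)^{9/2}$ | $n^{3/2}s$ |
| Any single-variable method | $ns$ | $n^{3/2}s\,(1+\log n)^{9/2}$ | $n^{3/2}s$ |

The last two rows agree. In the worst case for given $n$ and $s$, no single-variable method can improve on well-scheduled overrelaxed slice sampling by more than logarithmic factors in $n$.

There is also a consequence for linear equations with a positive definite matrix $A$ of unit diagonal. Relaxing variable $i$ with factor $\omega$ multiplies the error, expressed in the $z$ coordinates, by $G_i(1-\omega)$. Using $\omega=2$ for the overrelaxed updates in the schedule and $\omega=1$ for the ordinary ones produces the matrix $E[W]$. One fixed sequence of relaxations therefore halves the energy norm of the error, for every right-hand side and every starting point. Since $ns^2\le\operatorname{tr}A^{-1}$, its cost is at most that of
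$$K\,(1+\log n)^{9/2}\sqrt{\operatorname{tr}A^{-1}}$$
sweeps. No assumption on the pattern of zeros is needed.

The optimality shown here is in terms of $n$ and $s$. For a particular Gaussian, the length of the best schedule is determined only to within a factor of about $\sqrt n$. A similar gap remains if difficulty is measured by $\kappa=1/\lambda_{\min}(A)$. Theorem 1 then gives about $n^{3/2}\sqrt\kappa$ updates, while (15) shows only that order $n\sqrt\kappa$ can be necessary. The latter is the rate of accelerated coordinate descent in optimization (Lee and Sidford 2013), so Theorem 1 should not be read as saying that momentum is never useful.

These schedules are also not a practical sampling method as they stand. They depend on $A$, and the only way I have shown of finding the products in the Lemma is exhaustive search. For non-Gaussian elliptical distributions, they are shown to decorrelate only linear functions, and movement into heavy tails may still be slow. What the results establish is that, once $s$ is large compared with $\sqrt n\,(1+\log n)^{9/2}$, no pattern of Gaussian correlations prevents overrelaxation from beating a random walk. Whether a comparable schedule can be found quickly, or chosen without knowing the correlations, remains open.

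## References

*Accelerated Gibbs: a dimension-free ballistic sampler for conditionally-conjugate models* (2027), preprint, arXiv:2612.45195.

Adler, S. L. (1981) "Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions", *Physical Review D*, vol. 23, pp. 2901-2904.

Amit, Y. (1991) "On rates of convergence of stochastic relaxation for Gaussian and non-Gaussian distributions", *Journal of Multivariate Analysis*, vol. 38, pp. 82-99.

Barone, P. and Frigessi, A. (1990) "Improving stochastic relaxation for Gaussian random fields", *Probability in the Engineering and Informational Sciences*, vol. 4, pp. 369-389.

Carne, T. K. (1985) "A transmutation formula for Markov chains", *Bulletin des Sciences Mathématiques*, vol. 109, pp. 399-405.

Fox, C. and Parker, A. (2017) "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials", *Bernoulli*, vol. 23, pp. 3711-3743. arXiv:1505.03512.

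Kolmogorov, A. N. and Rozanov, Yu. A. (1960) "On strong mixing conditions for stationary Gaussian processes", *Theory of Probability and Its Applications*, vol. 5, pp. 204-208.

Lee, Y. T. and Sidford, A. (2013) "Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems", *Proceedings of the 54th IEEE Symposium on Foundations of Computer Science*, pp. 147-156.

Neal, R. M. (1998) "Suppressing random walks in Markov chain Monte Carlo using ordered overrelaxation", in M. I. Jordan (editor), *Learning in Graphical Models*, pp. 205-228, Kluwer. arXiv:bayes-an/9506004.

Neal, R. M. (2000) "Slice sampling", Technical Report No. 2005, Department of Statistics, University of Toronto. arXiv:physics/0009028.

Oswald, P. and Zhou, W. (2017) "Random reordering in SOR-type methods", *Numerische Mathematik*, vol. 135, pp. 1207-1220. arXiv:1510.04727.

Varopoulos, N. Th. (1985) "Long range estimates for Markov chains", *Bulletin des Sciences Mathématiques*, vol. 109, pp. 225-252.

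Young, D. (1954) "Iterative methods for solving partial difference equations of elliptic type", *Transactions of the American Mathematical Society*, vol. 76, pp. 92-111.
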